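# A Cube-Root Threshold for Mutative σ-Self-Adaptation without Recombination on Linear Fitness Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

When offspring are distributed symmetrically around one point, unbiased σ-self-adaptation is known to leave the expected logarithm of the step-size unchanged on linear functions for $\mu=\lambda/2$. This paper treats the classical $(\mu,\lambda)$-evolution strategy without recombination, which lacks that symmetry. We prove that its transition occurs at a surplus of $\lambda-\mu=\mu^{1/3+o(1)}$ offspring. For large $\mu$ and bounded $\lambda/\mu$, the step-size almost surely grows exponentially if $\lambda-\mu\ge\mu^{1/3+\delta}$, and we determine the rate up to logarithmic factors. It decays exponentially if the surplus lies between a power of $\log\mu$ and $\mu^{1/3}$ divided by such a power. In particular, every fixed truncation ratio $\mu/\lambda<1$ works in a sufficiently large population.

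**Keywords**

Evolution strategy, self-adaptation, linear fitness function, truncation selection, branching-selection particle system.

## 1 Introduction

In σ-self-adaptation (σSA) every individual carries its own step-size, which is inherited and mutated along with the search point (Schwefel, 1995). In the $(\mu,\lambda)$-evolution strategy (ES) without recombination, each of $\lambda$ offspring independently picks a parent $(\boldsymbol x,\sigma)$, uniformly among the $\mu$ parents, and sets

$$\sigma'=\sigma\exp\big(\mathcal N(0,\tau^2)\big),\qquad \boldsymbol x'=\boldsymbol x+\sigma'\mathcal N(\mathbf 0,\mathbf I).\tag{1}$$

The $\mu$ best offspring are the next parents. We consider the maximization of $f_{\rm linear}(\boldsymbol x)=f_0+\langle\boldsymbol v,\boldsymbol x\rangle$ with $\boldsymbol v\ne\mathbf 0$. This is the landscape an algorithm sees when its step-size is much too small, so $\log\sigma$ ought to grow linearly in time.

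Hansen (2006) formulated this requirement and analyzed it under two assumptions: the offspring distribution is point-symmetric, and the variation of the step-size is unbiased. His Theorem 3 shows that the expected change of $\log\sigma$ then vanishes for $\mu=\lambda/2$. His Theorem 2 shows, under a further condition on recombination, that the changes for $\mu$ and $\lambda-\mu$ parents have opposite signs. Together with simulations, these results give the criterion $\mu<\lambda/2$. Strategy (1), which he calls $\mathrm{ES}_{\rm w/o}$, is unbiased but not symmetric, and he studies it for $\mu>1$ by simulation only.

Later rigorous work on step-size growth concerns strategies that sample around a single center. It covers the $(1,\lambda)$-σSA-ES (Auger, 2005), cumulative step-size adaptation (Chotard et al., 2012), and weighted recombination, where growth on linear functions is the main hypothesis of the convergence analysis (Touré et al., 2023; Gissler, 2026). Populations without recombination have been analyzed with a common step-size (Jägersküpper and Witt, 2005) or a fixed mutation distribution (Brunet and Derrida, 1997; Bérard and Gouéré, 2010; Lengler and Ravi, 2026). With a fixed distribution, a better parent has stochastically better offspring. Inherited step-sizes destroy this monotonicity. We know of no earlier theorem on the sign of the growth rate of (1) for $\mu>1$.

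This paper finds the criterion that replaces $\mu<\lambda/2$ for strategy (1). Let $k=\lambda-\mu$, and let $\Lambda$ be the almost sure growth rate of $\log\sigma$ per generation. Fix $\tau>0$, $K>1$ and $\delta>0$. We show that there are constants $c,c_1>0$ such that, for all large $\mu$ and all $\lambda\le K\mu$,

$$\Lambda\le-\frac{c\,k}{\mu\log\mu}\qquad\text{if}\quad \log^{c_1}\mu\le k\le\frac{\mu^{1/3}}{\log^{c_1}\mu},\tag{2}$$

$$\frac{c\,k}{\mu\log\mu}\le\Lambda\le\frac{k}{\mu}\log^{c_1}\mu\qquad\text{if}\quad k\ge\mu^{1/3+\delta}.\tag{3}$$

Several tools come from the theory of branching processes. First moments and Laplace transforms along lineages are standard (Shi, 2015). Arguing that a family would outgrow the population unless selection catches up with it follows Bérard and Gouéré (2010). The random walk estimates go back to Kozlov (1976). The trade-off between delayed reproduction and displacement in Proposition 2 is familiar from lower deviations of branching Brownian motion (Derrida and Shi, 2017).

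Section 2 explains the exponent informally. Section 3 sets up the algorithm and the basic estimates. Sections 4 and 5 prove (2) and (3), and Section 6 concludes.

## 2 Motivation: Where the Cube Root Comes From

In Hansen's simulations with $\lambda=20$, the symmetric unbiased strategies increase $\log\sigma$ for $\mu\le9$. Strategy (1) increases it up to $\mu=17$ and decreases it for $\mu=18,19$ (Hansen, 2006, Table 1). One might guess that the critical ratio $1/2$ is simply replaced by a larger constant. The following heuristic, which is not used in the proofs, suggests otherwise.

A family spared by selection grows by a constant factor in $m\approx\mu/k$ generations. Along a lineage, $\log\sigma$ performs a random walk. Once $\sigma$ is comparable to the distance from the worst parent, the lineage can gain a substantial lead, but it is also likely to be discarded. Selection therefore acts on $\log\sigma$ roughly like an absorbing upper barrier.

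About $\mu$ lineages reach the barrier in $m$ generations. To profit from its lead, a lineage must retreat from the barrier for $m$ generations, which has probability about $m^{-1/2}$. Its family must also escape random extinction, which has probability about $m^{-1}$. The number of successful attempts is thus about

$$R=\mu/m^{3/2}\asymp\sqrt{k^3/\mu}.\tag{4}$$

If $R$ is small, selection removes large step-sizes and hardly ever rewards one. If $R$ is large, families founded by long steps keep taking over.

## 3 The Evolutionary Algorithm

Selection depends only on $x=\langle\boldsymbol v,\boldsymbol x\rangle/\|\boldsymbol v\|$, which we call the fitness. With $s=\log\sigma$, an offspring of $(x,s)$ is

$$(x+e^{s+Y}Z,\;s+Y),\qquad Y\sim\mathcal N(0,\tau^2),\quad Z\sim\mathcal N(0,1),\tag{5}$$

with $Y$ and $Z$ independent. Generation $0$ consists of $\mu$ arbitrary parents. Every later generation has $\lambda$ *individuals*, of which $\mu$ become *parents* and $k$ are *discarded*.

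Among the parents of generation $t$, let $T_t$ be the lowest fitness and let $s_{\min}(t),s_{\max}(t)$ be the extreme values of $s$. Let $e^{\Psi(t)}$ be the larger of $e^{s_{\max}(t)}$ and the range of their fitness values.

A *lineage* is a sequence of individuals, each an offspring of the preceding one. The *free walk* $(X_j,S_j)$ iterates (5) without selection. When convenient, we extend $S$ to a Brownian motion.

**Proposition 1** *There is a constant $\Lambda=\Lambda(\mu,\lambda,\tau)$ such that, for every initial population, $s_{\min}(t)/t$ and $s_{\max}(t)/t$ converge to $\Lambda$ almost surely and in mean.*

**Proof** Label the parents by rank, and call a generation a renewal if all its individuals pick the best parent. Renewals form a Bernoulli process with parameter $\mu^{-\lambda}$. The algorithm commutes with translations of $x$ and with a common rescaling of $x$ and $\sigma$. Hence the differences in $s$ between the parents picked at consecutive renewals are i.i.d., with a law independent of the initial population.

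These differences, and all deviations of $s$ between two renewals, are bounded by the sum of $\max|Y|$ over a geometric number of generations. The strong law gives almost sure convergence. Bounding by the sum of $\max|Y|$ over the first $t$ generations gives uniform integrability. □

By the Markov property, if one of the following hypotheses holds for some $t$ and all initial populations, then so does its conclusion:

$$\mathrm E[s_{\min}(t)-s_{\min}(0)]\ge\alpha t\ \Rightarrow\ \Lambda\ge\alpha,\qquad \mathrm E[\Psi(t)-\Psi(0)]\le\alpha t\ \Rightarrow\ \Lambda\le\alpha.\tag{6}$$

**Assumption 1** *The numbers $\tau,K,\delta$ are fixed, $\mu<\lambda\le K\mu$, and $\mu$ is sufficiently large.*

Constants $c,C>0$ may depend on $\tau,K,\delta$ and change from line to line. We put

$$\varepsilon=\log(\lambda/\mu),\qquad m=\lceil1/\varepsilon\rceil,\qquad L=\lceil\log\mu\rceil,\qquad W=2mL^4,$$

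and define $R$ by (4). Then $m\asymp\mu/k$ and $1\le\varepsilon m\le C$.

An event is *negligible* if its probability is $\mu^{-\omega(1)}$, uniformly in $\lambda$ and the initial population. Its complement holds *with overwhelming probability* (w.o.p.). We consider at most $\mu^4$ generations and take unions of $\mu^{O(1)}$ negligible events without comment. In one generation, $s_{\min}$ falls and $\Psi$ rises by at most $\max|Y|+2\max|Z|$. By Cauchy–Schwarz, negligible events therefore cost only $o(1)$ when we verify (6).

**Lemma 1** *Let $S_0=-d\le0$, let $t,b\ge1$, and put $\pi_t(d)=\min\{1,(1+d)/\sqrt t\}$. Then*

$$c\,\pi_t(d)\le\mathrm P\big(\max_{j\le t}S_j\le0\big)\le C\pi_t(d),\qquad \mathrm P\big(\max_{j\le t}S_j\le0,\ S_t\ge-b\big)\le Cb^2\pi_t(d)/t.$$

**Proof** The first statement is the classical estimate for centered walks with finite variance (Kozlov, 1976; Pemantle and Peres, 1995). For the second, split the time interval into thirds. The first third stays below $0$ with probability at most $C\pi_t(d)$. The last third, read backwards, rises by at most $b$, which has probability at most $Cb/\sqrt t$. Given the increments of both, the increment over the middle third must lie in an interval of length $b$. This has probability at most $Cb/\sqrt t$. □

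A *plan* of length $t$ consists of a set of parents $i$ of one generation and, for each of them, a measurable set $A_i$ of paths of length $t$. Its *weight* is $p=\sum_i\mathrm P_i(A_i)$, where $\mathrm P_i$ is the law of the free walk started at $i$. A descendant of $i$ is a *follower* if its lineage can be continued to a path in $A_i$. Let $N_t$ be the number of followers after $t$ generations.

**Lemma 2** *Every plan has the following properties.*

1. *$\mathrm E N_t\le e^{\varepsilon t}p$.*
2. *Suppose that the probability of $A_i$ given the first $j$ steps never exceeds $q_j\le1$, where $q_t=1$. Put $Q=\sum_{j=1}^tq_j$. Then w.o.p. $N_t\le e^{\varepsilon t}(1.06\,p+40\,QL^2)$.*
3. *With probability at least $1-e^{-p/(4m)}$, a follower is discarded or $N_t>e^{\varepsilon t}p/4$.*

**Proof** Let $\varphi_j$ be the probability of $A_i$ given the first $j$ steps, regarded as a function of the lineage and set to zero outside the plan. Each parent has $e^\varepsilon$ offspring on average, which gives part 1. For a bounded function $\psi$ of the lineage, summed over the next generation, we have

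$$\mathrm E\big[e^{-\sum\psi}\mid\text{past}\big]=\Big(1-\frac1\mu\sum_i\mathrm E_i[1-e^{-\psi}]\Big)^{\lambda}\le\exp\Big(-e^\varepsilon\sum_i\mathrm E_i[1-e^{-\psi}]\Big),\tag{7}$$

where $i$ runs over the current parents.

For part 2, let $\theta_t=e^{-\varepsilon t}/(40Q)$ and $\theta_{j-1}=e^\varepsilon\theta_j(1+\theta_jq_j)$. Backward induction gives $\theta_j\le e^{1/20+\varepsilon(t-j)}\theta_t\le1/(20Q)$. Since $e^z-1\le z+z^2$ on $[0,1]$, inequality (7) shows that $\exp(\theta_j\sum\varphi_j)$ is a supermartingale. Discarding individuals only decreases it. Hence $\mathrm P(\theta_tN_t>\theta_0p+L^2)\le e^{-L^2}$.

For part 3, let $1/\theta_j=m(1+e^{\varepsilon j})$. From $1-e^{-\theta}\ge\theta/(1+\theta)$ and $e^\varepsilon\ge1+1/m$ we get $\theta_{j-1}\le e^\varepsilon(1-e^{-\theta_j})$. Also $1-e^{-\theta\varphi}\ge\varphi(1-e^{-\theta})$ for $\varphi\in[0,1]$. By (7), the process $\exp(-\theta_j\sum\varphi_j)$, set to zero once a follower is discarded, is a supermartingale. Apply Markov's inequality with $\theta_0=1/(2m)$ and $\theta_t\le e^{-\varepsilon t}/m$. □

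If no follower is discarded, then $N_t\le\mu$. Part 3 therefore implies:

$$\text{a plan of length }2mL\text{ and weight at least }mL^2\text{ has a discarded follower w.o.p.}\tag{8}$$

Some plans below depend on later events. They always belong to a list of $\mu^{O(1)}$ plans that is known in their starting generation, and we apply the lemma to the whole list. For example, there are at most $\mu+1$ sets of parents of the form $\{x\ge y\}$.

W.o.p. all mutations satisfy $|Y|,|Z|\le L$. Together with Lemma 2.1 and Gaussian tails, this gives the following facts w.o.p. for all lineages:

$$\text{in }u\text{ generations with }s\le r,\text{ the fitness changes by at most }uLe^r;\tag{9}$$

$$\text{in }3W\text{ generations, }s\text{ varies by at most }\sqrt m\,L^5.\tag{10}$$

**Lemma 3** *For a parent with $s=r-d\le r$, the probability that it starts a lineage of $m$ further generations with $s\le r$ throughout is at most $C\pi_m(d)/m$.*

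**Proof** We may assume that $m$ is large. Put $t=\lfloor m/2\rfloor$, and let $N_j$ count the selected descendants of one parent after $j$ generations. They have $\mathrm{Bin}(\lambda,N_j/\mu)$ offspring. For $q\le1/2$ and $0\le\theta\le1$, Taylor's formula gives
$$-\log(1-q+qe^{-\theta})\le q\theta(1-\theta/12).$$
Set $\theta_t=1$ and $\theta_{j-1}=e^\varepsilon\theta_j(1-\theta_j/12)\le1$. Then $1-e^{-\theta_jN_j}$ is a supermartingale until $N_j$ exceeds $\mu/2$.

From $1/\theta_{j-1}\ge e^{-\varepsilon}(1/\theta_j+1/12)$ we obtain $\theta_0\le C/m$. By the maximal inequality, $N_j$ exceeds $\mu/2$ by time $t$ with probability at most $2e^{\varepsilon t}/\mu\le C/m$. Thus $\mathrm P(N_t>0)\le C/m$.

Apply this bound to each descendant that has kept $s\le r$ for $m-t-1$ generations. Their expected number is at most $C\pi_m(d)$ by Lemmas 1 and 2.1. □

The next lemma says that selection catches up with every lineage that survives for long enough.

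**Lemma 4** *W.o.p. the following holds for every $r$ and every lineage spanning generations $t,\dots,t+W$. If it starts with fitness $x$ and has $s\le r$ throughout, then $T_j\ge x-3WLe^r$ for some $j\in(t,t+W]$.*

**Proof** Fix a parent $i$ of generation $t$ and an integer $d\in[0,WL]$. Mark the descendants whose lineage keeps $s\le s_i+d$. Divide the $W$ generations into $L^3$ rounds of length $2mL$. At the start of a round, let $p'$ be the sum of $\pi_m(s_i+d-s)$ over the marked parents.

If $p'\le cm$, with $c$ small, Lemma 3 shows that the marked individuals die out in this round with probability at least $1/2$. Otherwise, the plan of keeping $s\le s_i+d$ during the round has weight at least $cm/\sqrt L$, by Lemma 1. Lemma 2.3 then shows that a marked individual is discarded with probability at least $c/\sqrt L$.

Hence w.o.p., for all $i$ and $d$, the marked individuals die out or one of them is discarded. For the given lineage, choose the least $d$ for which it is marked throughout. Then $s_i+d\le r+1$, and some marked individual is discarded. By (9) its fitness is at least $x-WLe^{r+1}$. □

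## 4 Theoretical Results for a Small Surplus

In this section we assume $k,m\ge L^{c_0}$, where $c_0$ is a sufficiently large absolute constant. Then $\varepsilon m\to1$ and $\mu/m\sim k$. We first show that a lower bound on $T$ that has held for $m$ generations continues to hold. Such a bound limits the step-sizes.

**Lemma 5** *Let the free walk start with $0\le X_0\le D$ and $e^{S_0}\le D$. W.o.p., every $t\le m$ with $X_0,\dots,X_{t-1}\ge0$ satisfies $\max\{X_t,e^{S_t}\}\le De^{L^4}$.*

**Proof** Scale to $D=1$ and put $V_j=\sum_{i=1}^je^{2S_i}$. Outside a negligible event, $V_1\le e^{2L}$ and $V_{j+1}\le e^{3L}V_j$, and a violation at time $t$ forces $V_{t-1}\ge e^{L^4}$.

Let $j_1$ be the first time with $V_j\ge1$, and $j_{l+1}$ the first time with $V_j\ge L^4V_{j_l}$. At least $\lfloor L^3/4\rfloor$ of these times precede $t$. Given $S$, the increments $X_{j_{l+1}}-X_{j_l}$ are independent centered normal variables, and w.o.p. $X_{j_l}\le2L\sqrt{V_{j_l}}$. To keep $X$ nonnegative, each increment must exceed minus its standard deviation. This has probability at most $e^{-cL^3}$. □

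The numerical constant in the next lemma matters. It comes from
$$\kappa=\max_{z>0}\frac{ze^{-z^2/2}}{\sqrt{2\pi}}=(2\pi e)^{-1/2}<0.242.$$
Every centered normal density is at most $\kappa/|y|$ at $y$. Every Brownian first-passage density is at most $\kappa/u$ at time $u$.

**Lemma 6** *Let $X_0=0$, with $S_0$ arbitrary. The event that $X_{j-1}\ge-1>X_j$ and $S_j<-L^2$ for some $j\le m$ is negligible. Moreover, for an integer $H\in[L^2,2L^9]$, for $w=H^8$ and for $t\in\{m-1,m\}$,*

$$\mathrm P\big(\max_{j\le t}S_j\le H,\quad X_j\ge-1\text{ for }t-w\le j<t,\quad X_t<-1\big)\le0.243/m.$$

**Proof** If $|Z|\le L$, the first event puts $X_{j-1}$ within $Le^{-L^2}$ of $-1$. This is negligible by the density bound, applied conditionally on $S$.

In the second event we may therefore assume $S_t\ge-H$. Let $\nu$ be the first real time at which $S\ge-H$. W.o.p. $S_{\lceil\nu\rceil}\ge-2H$. By Lemma 1 and the first-passage bound, the case $\nu\le t-w$ contributes, apart from a negligible term, at most
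$$CH^3m^{-3/2}+\frac{CH^3}{m}\sum_{i\ge w}i^{-3/2}=o(1/m).$$

Otherwise, write $\nu=j-u$ with $j=\lceil\nu\rceil\in(t-w,t]$ and $u\in[0,1)$. W.o.p. $|X_{j-1}|\le mLe^{-H}$. Given $\nu$, the law of the sequence $X'_i=X_{j+i}-X_{j-1}$, $i\ge0$, depends only on $u$. Let $\chi(u,i)$ be the probability that $X'$ first falls below $-1$ at step $i$.

By the density bound, w.o.p. $X'$ does not come within $mLe^{-H}$ of $-1$ in $m$ steps. So $X$ and $X'$ cross together. If $f$ is the density of $\nu$, this case contributes, apart from a negligible term, at most
$$\int_0^1\sum_{i=0}^{w-1}f(t-i-u)\chi(u,i)\,du\le\frac{\kappa}{t-w},$$
because $\sum_i\chi(u,i)\le1$. □

**Lemma 7** *Let $a$ be known in generation $t-m$. The event that $T_j\ge a$ for $t-m\le j<t$ and $T_t<a$ is negligible.*

**Proof** Give every parent of generation $t-m$ with $x\ge a$ the plan of first falling below $a$ at step $m$.

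If the free walk is still above $a$ after one step, then $X_1-a\ge e^{S_1-L^2}$ outside a negligible event. Rescale so that $X_1-a=1$. By Lemma 5, w.o.p. $S\le2L^4$ up to and including the crossing. Lemma 6 thus bounds the probability of the plan by $0.244/m$, for every starting point.

At the crossing we also have $S\ge-L^2$ w.o.p. By Lemma 1, a first crossing at step $i\le m$ therefore has probability at most $CL^8/i$, again for every starting point. So Lemma 2.2 applies with $Q\le CL^9$ and gives, w.o.p.,

$$N_m\le e^{\varepsilon m}\big(1.06\cdot0.244\,\mu/m+CL^{11}\big)<\tfrac34k.\tag{11}$$

On the event in question, every individual of generation $t$ below $a$ is a follower. But $T_t<a$ requires more than $k$ such individuals. □

**Theorem 1** *If $k,m\ge L^{c_0}$, then $\Lambda\le2L^4/m$. If also $R\le L^{-c_0}$, then $\Lambda\le-1/(4mL)$.*

**Proof** Call $(a,D)$ a *frame* at time $t$ if $T_j\ge a$ for $t-m\le j\le t$ and all parents of generation $t$ satisfy $x-a\le D$ and $\sigma\le D$. We follow a frame through *epochs* of $F=mL^5$ generations. Each level $a$ that we use comes from a list of at most $\mu$ values known $m$ generations before its epoch, so Lemma 7 applies. We argue outside a negligible event.

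Let an epoch start at time $0$, and rescale so that $D=1$. By Lemma 7, $T\ge a$ throughout. By Lemmas 5 and 2.1, all individuals up to generation $im$ satisfy $\max\{x-a,\sigma\}\le e^{iL^4}$. In particular, $s\le L^9$ during the epoch, and $(a,e^{L^9})$ is a frame at its end.

*Step 1: long-lived lineages rarely move.* Put $H=2L^9$. Call an individual *active* if $s\ge-L^9$. Call the epoch *bad* if, for some $t\in[m,F-m]$, a lineage spanning $[t-m,t+m]$ has $s\le L^9$ throughout and is active at $t$. By Lemmas 1, 2.1 and 3,

$$\mathrm P(\text{bad})\le F\cdot\frac{C\mu H^2}{m}\cdot\frac{CH}{m^{3/2}}\le CL^{32}R.\tag{12}$$

In Steps 2 and 3 we assume that the epoch is not bad. A lineage reaching generation $t\le F$ is then inactive during $[m,t-m]$. By (9), its fitness varies there by at most $\iota=\mu^2e^{-L^9}$.

*Step 2: these lineages form one cluster.* Consider two lineages that reach generation $2m+W$, with fitness values $x$ and $x'$ in generation $m$. Lemma 4 gives $j\in(m,m+W]$ with $x-\iota\le T_j\le x'+\iota$. By symmetry, $|x-x'|\le2\iota$.

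Let $x_0$ be the fitness in generation $m$ of the ancestor of the best individual of generation $F$. Then:

$$\text{for }2m+W\le t\le F,\text{ all ancestors at }t-m\text{ of generation }t\text{ satisfy }|x-x_0|\le3\iota.\tag{13}$$

Applying Lemma 4 once more gives $t_c\in(2m+W,\,2m+2W]$ with $T_{t_c}\ge x_0-4\iota$.

*Step 3: the lower bound moves towards the cluster.* Put
$$w=H^8,\qquad\zeta=H^{-16},\qquad l^*=3L^4/\zeta,\qquad U=4L^4w/\zeta,$$
and let $a_l=x_0-\exp(L^4-l\zeta)$ for $0\le l\le l^*$. Note that $a_0\le a$, and that $x_0$ is one of $\mu$ values known in generation $m$. We claim the following for $t_c<t\le F$.

- (α) If $T_j\ge a_l$ for $t-w\le j<t$, then fewer than $3k/4$ individuals of generation $t$ lie below $a_l$.
- (β) If $t\le t_c+U$ and $l<l^*$, then fewer than $k/4$ individuals of generation $t$ lie in $[a_l,a_{l+1})$.

By (13), it suffices to count lineages that start at time $t-m$ within $3\iota$ of $x_0$ and keep $s\le L^9$.

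For (α), rescale by the initial distance to $a_l$, which is at least $e^{-2L^4}/2$. By Lemma 6, we may require the last individual to be active, and the resulting plan has weight at most $0.243\,\mu/m$.

For (β), the lineage has moved by more than $\iota$ since $t_c$, so it is active in one of the last $U$ generations. Given $S$, the free walk ends in $[a_l,a_{l+1})$ with probability at most $C\zeta$. By Lemma 1, the weight is at most
$$C\mu\zeta\sum_{i=0}^{U-1}\frac{H^2}{m}\cdot\frac{H}{\sqrt{i+1}}\le\frac{C\mu\zeta H^3\sqrt U}{m}\le\frac{CL^2}{H}\cdot\frac\mu m=o(k).$$

Both plans require activity within the last $U$ steps. Lemma 1 therefore allows $q_j\le CH^2U/(m-j)$ for $m-j\ge2U$, so $Q=L^{O(1)}$. Both claims now follow from Lemma 2.2, as in (11), if $c_0$ is large enough.

We deduce by induction that $T_t\ge a_l$ for $t_c+lw<t\le F$. This holds for $l=0$. If it holds for $l<l^*$, then (α) and (β) give $T_t\ge a_{l+1}$ for the $w$ generations following $t_c+(l+1)w$. From then on, (α) for $l+1$ preserves the bound.

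In particular, $T\ge a_{l^*}=x_0-e^{-2L^4}$ during $[F-m,F]$. The ancestors at time $F-m$ of generation $F$ are inactive and satisfy (13). By Lemma 5, $(a_{l^*},2e^{-L^4})$ is a frame at time $F$.

*Step 4: iteration.* For any initial population, (9) and (10) give a frame at time $m$ with $\log D=\Psi(0)+2\sqrt mL^5$ and $a=T_0-D/3$. Run $\mu$ epochs. A bad epoch increases $\log D$ by $L^9$, and any other epoch decreases it by at least $L^4/2$. At the end, $\Psi\le\log D$ w.o.p.

The first assertion follows from (6). If $R\le L^{-c_0}$, then (12) shows that the expected change of $\log D$ per epoch is at most $-L^4/3$. Now (6) gives the second assertion. □

## 5 Theoretical Results for a Large Surplus

In this section we assume $k\ge\mu^{1/3+\delta}$, so $R\ge c\mu^{3\delta/2}$. We study the records $M_t=\max_{j\le t}T_j$ and show that an advance of $M$ is usually followed by a larger one. Put
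$$m'=\lceil m/20\rceil,\qquad\beta=\sqrt m\,L^{0.2},\qquad g=L^{0.45}.$$
Let $\mathcal H$ consist of $-g$ and the integers in $[L^2,\sqrt m]$. For $h\in\mathcal H$, write $\hat h=\max\{h,1\}$. A path is a $(\Delta,h)$-*jump* if
$$X_j-X_0>-\Delta/2\quad(j<m'),\qquad X_j-X_0>6\Delta e^{-h}\quad(m'\le j\le2mL).$$

**Lemma 8** *Let $y\ge0$ and $h\in\mathcal H$. The free walk has the following properties.*

1. *$X_j>X_0+e^{S_0+y}$ holds for all $1\le j\le2mL$ with probability at least $ce^{-Cy^2}/\sqrt{mL}$.*
2. *If $S_0\ge\log\Delta-4\beta$, it makes a $(\Delta,h)$-jump with probability at least $\mu^{-o(1)}/\sqrt m$.*
3. *If in addition $S_0\le\log\Delta-h-\beta$, this probability is at least $\mu^{-o(1)}\hat h/\sqrt m$.*

**Proof** Let $t=2mL$. For a walk with $S_0=0$, Lemma 1 gives
$$\mathrm E\Big[\sum_{j=1}^te^{2S_j};\ \max_{j\le t}S_j\le0\Big]\le C\sum_{j=1}^t\sum_{b\ge1}\frac{b^3e^{-2b}}{j^{3/2}\sqrt{t-j+1}}\le\frac C{\sqrt t}.$$
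By Markov's inequality and the lower bound of Lemma 1, $\sum_{j=1}^te^{2S_j}\le C_0$ has probability at least $c/\sqrt t$ for some constant $C_0$.

For part 1, require $Y\ge y$ and $Z\ge2+2\sqrt{C_0}$ in the first step, and the event just described for the subsequent increments of $S$. Given $S$, Kolmogorov's inequality keeps $X$ within $2\sqrt{C_0}\,e^{S_1}$ of $X_1$ with probability at least $3/4$.

For the other parts, normalize to $\Delta=1$ and $X_0=0$. In part 2 it suffices to treat $h=-g$. Let $\nu$ be the first integer $j\ge0$ with $S_j\ge-g$. If $m'=1$, then $4\beta\le g$ and $\nu=0$. Otherwise, a Gaussian estimate for $S_{m'-1}$ gives $\mathrm P(\nu<m')\ge e^{-CL^{0.4}}$.

By Lemma 1, $\mathrm E[e^{2S_j};j<\nu]\le Ce^{-2g}/j$. Doob's inequality then bounds the probability that $|X_j|\ge1/4$ for some $j<\min\{\nu,m'\}$ by $CLe^{-2g}$, which is much smaller than $e^{-CL^{0.4}}$. Require $Z\ge0$ at step $\nu$ if $\nu>0$, and apply part 1 from time $\nu$ with $y=3g$. Since $g^2=o(L)$, part 2 follows.

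In part 3 we may assume $h\ge L^2$. Require that the Brownian maximum of $S$ on $[0,m']$ lies in $[-0.4h,-0.3h]$ and that $S_{m'}\le S_0$. By reflection, this has probability at least $c(h/\sqrt m)e^{-CL^{0.4}}$. Require also that $S_j\le S_0+\beta\le-h$ for $m'\le j\le2mL$. This costs a factor of at least $c/\sqrt L$.

Outside a negligible event, $\max_{1\le j\le m'}S_j\ge-h/2$. Given such an $S$, we have $X_{m'}\ge e^{-h/2}$ with probability at least $0.15$. If all $|Z|\le L$, then $|X_j|<1/2$ for $j\le m'$, and the later movement is at most $2mL^2e^{-h}$. The path is then a jump. □

The following estimate is the main step. Its factor $1/\hat h$ makes the expected loss from rare slowdowns small.

**Proposition 2** *Let $t\ge2W$ and $h\in\mathcal H$, and let $\rho$ be known in generation $t-2W$. Let $\mathcal E(t,h)$ be the event that some $\Delta$ with $|\log\Delta-\rho|\le\sqrt mL^{10}$ satisfies*
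$$M_{t+m'}-M_t\ge\Delta\qquad\text{and}\qquad M_{t+3mL}-M_{t+m'}\le\Delta e^{-h}.$$
*Then $\mathrm P(\mathcal E(t,h))\le\mu^{-\delta}/\hat h$.*

**Proof** We argue on $\mathcal E(t,h)$ and outside a negligible event. Put
$$b=M_{t+m'},\qquad a=b-\Delta,\qquad\Delta_1=\Delta\min\{1/2,e^{-h}\}.$$
Thus $T\le a$ up to time $t$, and $T\le b+\Delta e^{-h}$ up to time $t+3mL$.

Let $r$ be the largest multiple of $\sqrt m$ not exceeding $\log\Delta_1-2\beta$. Given $\rho$, it has $O(L^{10})$ possible values, and we treat each separately. The *depth* of an individual is $r-s$. Since $e^\beta/(WL)\to\infty$, (9) shows:

$$\text{while its depth is at least }-\beta,\text{ a lineage moves by at most }\Delta_1/10\text{ in }3W\text{ generations.}\tag{14}$$

*Step 1: many parents reach $b$ early.* Let $t^*=t+1$ if $m'=1$, and $t^*=t-m'$ otherwise. In both cases $T_j\le a$ for all $j<t^*+m'$ with $j\ne t^*$. We claim that at least $\mu/10$ parents of generation $t^*$ have $x\ge b$.

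For $m'=1$ we have $T_{t^*}=b$. Otherwise $2\varepsilon m'\le0.21$. Let $y$ be the $\lceil\mu/10\rceil$-th largest fitness at time $t^*$. A free walk started at or below $y$ ends above $y$ with probability at most $1/2$. By Lemma 2.2, each of the next $2m'$ generations has at most
$$e^{0.21}\big(1.06\cdot0.55\,\mu+40mL^2\big)<\mu$$
individuals above $y$. One of these generations has $T=b$, so $y\ge b$.

*Step 2: jumps have small weight.* By a jump we now mean an $(e^{\lfloor\log\Delta\rfloor},h)$-jump. Consider jumps starting at time $t^*$ or $t^*-m'$ from parents with $x\ge b-\Delta_1$. Before step $m'$, their followers lie above $b-\Delta_1-\Delta/2\ge a$. From step $m'$ on, they lie above $b+\Delta e^{-h}$. None of them is discarded. By (8), each such plan used below has weight less than $mL^2$.

*Step 3: many of the parents above $b$ have small step-sizes.* Put $J=\lceil L^{0.02}\rceil$ and $t_e=t^*-J^6m$. A free walk varies by more than $\beta$ in $J^6m$ steps with probability at most $e^{-cL^{0.28}}$. By Lemma 2.2, only $o(\mu)$ lineages spanning $[t_e,t^*]$ do so.

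Suppose that $\mu/20$ of the parents from Step 1 had negative depth somewhere in $[t_e,t^*]$. Then $\mu/30$ parents at time $t^*$ would have $x\ge b$ and $s\ge r-\beta\ge\log\Delta-4\beta$. By Lemma 8.2, their jumps would have weight at least $mR\mu^{-o(1)}$, contrary to Step 2.

Hence at least $\mu/20$ parents at time $t^*$ have $x\ge b$ and a lineage of nonnegative depth throughout $[t_e,t^*]$. Call them *final*. The rest of the proof shows that so many final parents are unlikely.

*Step 4: few good parents are shallow.* The *checkpoints* are the times $t_e-iJ^2m\ge t_e-W$, for $i\ge0$. Put $B=\sqrt mL^{0.54}$. By Lemma 2.1, $s$ varies by at most $B$ along every lineage of $J^2m$ generations. Define a real number $t^\circ<t_e$ and a function $G$ by
$$e^{\varepsilon(t^*-t^\circ)}=\mu^{\delta/4}\sqrt m/\hat h,\qquad G(u)=m\exp\big(L^{0.97}+\varepsilon\max\{u-t^\circ,0\}\big).$$
We claim:

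$$\text{at each checkpoint }u,\text{ fewer than }G(u)\text{ parents have }x\ge b-\Delta_1/2\text{ and depth in }[0,2B].\tag{15}$$

Otherwise, give these parents the plan of keeping depth at least $-\beta$ and having depth in $[0,\sqrt m]$ at time $t^*-m'$. Its length lies between $J^6m/2$ and $2W$. The endpoint condition has probability at least $e^{-CL^{0.96}}$. Given the endpoint, the Brownian bridge respects the bound with probability at least $1-e^{-\beta^2/(\tau^2W)}\ge cL^{-4}$. The weight is thus at least $G(u)e^{-CL^{0.96}}\ge mL^2$.

By (14), the followers stay above $b-\Delta_1\ge a$ and are not discarded. By Lemma 2.3, at least $me^{\varepsilon(t^*-t^\circ)}$ of them are present at time $t^*-m'$. By Lemma 8.3, their jumps have weight at least $m\mu^{\delta/4-o(1)}$. This contradicts Step 2 and proves (15).

*Step 5: large families must be late or deep.* Put $A=e^{\varepsilon Jm}$ and $\gamma=\sqrt\varepsilon/\tau$. Call a parent at a checkpoint $u<t_e$ *thin* if none of its descendants is discarded up to the next checkpoint and fewer than $mA$ of them are present there. Suppose that a parent with $x\ge b-\Delta_1/10$ and depth $d\ge B$ is not thin. We claim that

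$$\varepsilon(t^\circ-u)\le\gamma d+CL^{0.97}.\tag{16}$$

Up to the next checkpoint, its descendants have depth in $[0,d+B]$. By (14) none is discarded, so at least $mA$ are present there.

Put $y=\varepsilon Jm/\gamma\le2B$. To a group of parents with depths in $[0,d']$, give the following plan of length $Jm$: keep depth at least $-\beta$, and end with depth in $[0,\max\{d'-y,y\}]$. The target contains an interval of length $y/20$ within distance $1.05\,y$ of the starting depth. As $y^2/(\tau^2Jm)=\log A$, the free walk completes the plan with probability at least
$$cA^{-0.56}-e^{-cL^{0.38}}\ge A^{-0.6}.$$

Apply this plan repeatedly to our family. By (14), no follower is discarded up to time $t_e$. Since $A^{0.4}\ge L^2$, Lemma 2.3 multiplies the size of the group by at least $A^{1/3}$ in each round. After
$$i\ge\max\{(d+B)/y,\ 3L^{0.97}/J\}$$
rounds, the group has at least $me^{L^{0.97}}$ members, all with depth in $[0,2B]$ and $x\ge b-\Delta_1/2$. The least such $i$ satisfies $\varepsilon iJm\le\gamma d+CL^{0.97}$. If (16) failed with a sufficiently large $C$, this group would violate (15) at a checkpoint before $t^\circ$.

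*Step 6: thin families rarely go deep.* Consider any parent of depth $d$ at a checkpoint, conditionally on the past only. Let $N_j$ be the number of its descendants after $j$ generations. Let $\Phi_j$ be the sum of $e^{\gamma(d'-d)}$ over their depths $d'$. We show that

$$\mathrm E[\Phi_{J^2m};\ \text{the parent is thin}]\le1.\tag{17}$$

Put
$$\theta_j=\min\big\{1.8\,\varepsilon,\ e^{\varepsilon(J^2m-j)/20}/(mA)\big\}.$$
We have $(\lambda-1)/\mu\ge e^{0.95\varepsilon}$ and $1-e^{-\theta}\ge\theta e^{-\theta/2}$. Hence $\theta_{j-1}\le(1-e^{-\theta_j})(\lambda-1)/\mu$. Also $\mathrm Ee^{-\gamma Y}=e^{\varepsilon/2}$. As long as no descendant has been discarded,
$$\begin{aligned}\mathrm E\big[\Phi_je^{-\theta_jN_j}\mid\text{past}\big]&=e^{3\varepsilon/2-\theta_j}\,\Phi_{j-1}\Big(1-\frac{N_{j-1}}{\mu}(1-e^{-\theta_j})\Big)^{\lambda-1}\\&\le e^{3\varepsilon/2-\theta_j}\,\Phi_{j-1}e^{-\theta_{j-1}N_{j-1}}.\end{aligned}$$
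All but $O(Jm)$ of the $\theta_j$ equal $1.8\,\varepsilon$, and a thin parent has $\theta_{J^2m}N_{J^2m}\le1$. The left side of (17) is therefore at most $\exp(1-0.2\,\varepsilon J^2m)\le1$.

*Step 7: counting final parents.* The lineage of a final parent has negative depth at some time in $[t_e-W,t_e)$. Otherwise (14) and Lemma 4 would give $T_j\ge b-\Delta_1/5>a$ for some $j\le t_e$.

After the last such time, the lineage has $x\ge b-\Delta_1/10$. At the next checkpoint its depth is in $[0,B]$. Let $u_1$ be the last checkpoint at which its depth is at most $2B$. By (15), its member at time $u_1$ is among the $\lfloor G(u_1)\rfloor$ fittest parents with depth in $[0,2B]$. Call these parents the *candidates* at $u_1$. For fixed $r$ they are known at time $u_1$, because their definition does not involve $b$ or $\Delta$.

For $u_1\ge t^\circ$, the expected number of descendants at time $t^*$ of all candidates at $u_1$ is at most
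$$G(u_1)e^{\varepsilon(t^*-u_1)}=\mu^{o(1)}\,m\,e^{\varepsilon(t^*-t^\circ)}.$$

For $u_1<t^\circ$, the lineage has depth at least $B$ at $u_1$ and at all later checkpoints. Let $u_2\ge u_1$ be the first checkpoint at which its member is not thin, or let $u_2=t_e$ if there is none. The depth $d$ at time $u_2$ satisfies (16) with $u=u_2$, trivially so if $u_2=t_e$.

By Lemma 2.1, any parent at time $u_2$ that satisfies (16) has on average at most
$$e^{\varepsilon(t^*-u_2)}\le\mu^{o(1)}e^{\varepsilon(t^*-t^\circ)}e^{\gamma d}$$
descendants at time $t^*$. Sum $e^{\gamma d}$ over all parents at $u_2$ that descend from a candidate at $u_1$ and whose ancestors at the checkpoints in $[u_1,u_2)$ are thin. By iterating (17), the expectation of this sum is at most $G(u_1)e^{2\gamma B}=\mu^{o(1)}m$.

There are $L^{O(1)}$ choices of $r,u_1,u_2$. The number of final parents is thus bounded by a random variable with expectation at most $\mu^{\delta/4+o(1)}m^{3/2}/\hat h$. By Step 3 and Markov's inequality,
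$$\mathrm P(\mathcal E(t,h))\le\frac{\mu^{\delta/4+o(1)}}{R\,\hat h}\le\frac{\mu^{-\delta}}{\hat h}.\qquad\square$$

**Theorem 2** *If $k\ge\mu^{1/3+\delta}$, then $1/(mL)\le\Lambda\le L^{c_0+1}/m$.*

**Proof** For $m\ge L^{c_0}$, the upper bound follows from Theorem 1. Otherwise it follows from $\Lambda\le\mathrm E\max|Y|\le L$.

For the lower bound, write $\Delta_t=M_{t+m'}-M_t$. Two facts hold w.o.p.

- (i) For every $t$ there is $j\in(t,t+2mL]$ with $T_j\ge T_t+e^{s_{\min}(t)}$.
- (ii) If $t\ge W$, $\Delta_t>0$, and $t'\in(t,t+m']$ satisfies $T_{t'}=M_{t+m'}$, then $s_{\min}(t')\ge\log\Delta_t-2\sqrt mL^5$.

For (i), give all parents the plan of Lemma 8.1 with $y=0$. Its weight is at least $cmR/\sqrt L$, so (8) applies.

For (ii), suppose that the lineage of a parent at time $t'$ had $s\le\log\Delta_t-\beta$ throughout $[t-W,t']$. Then (9) and Lemma 4 would give $T_j>M_t$ for some $j\le t$, which is impossible. Now (10) gives (ii).

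By (i), new records occur at most $2mL$ generations apart. Apply (i) at a record time shortly after $2W+m'$ and use (10). This yields a multiple $t_0$ of $m'$ in $[2W,3W]$ with
$$\log\Delta_{t_0}\ge\xi_0:=s_{\min}(0)-2\sqrt mL^5.$$
We take the first such multiple, or the last multiple in this interval on the negligible event that there is none.

Given $t_i$, let $t_{i+1}$ maximize $\Delta_t$ among the multiples of $m'$ in $(t_i,t_i+3mL]$. There are at most $60L$ of them, so

$$\Delta_{t_{i+1}}\ge\frac{M_{t_i+3mL}-M_{t_i+m'}}{60L}.\tag{18}$$

Put $g'=g-\log(60L)$ and
$$\xi_{i+1}=\min\{\xi_i+g',\ \log\Delta_{t_{i+1}}\}.$$
By (i), (ii) and (18), w.o.p. $\xi_{i+1}\ge\xi_i-3\sqrt mL^5$.

For $i\ge1$, the value $\xi_i$ is known at the stopping time $t_{i-1}+4mL$. Let $\rho_t$ be the last $\xi_i$ for which this time is at most $t-2W$, or $\xi_0$ if there is none. Since $3W$ generations contain $O(L^4)$ of the times $t_i$, w.o.p. $|\xi_i-\rho_{t_i}|\le\sqrt mL^{10}$ for all $i$. We use Proposition 2 with $\rho=\rho_t$.

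If $\mathcal E(t_i,h)$ does not occur, then taking $\Delta=e^{\xi_i}$ and using (18) gives $\xi_{i+1}\ge\xi_i+g'-(h+g)$. Choosing the least such $h\in\mathcal H$, if there is one, we obtain $\xi_{i+1}\ge\xi_i+g'-\Gamma_{t_i}$, where
$$\Gamma_t=2L^2\sum_{h\in\mathcal H}\mathbf 1_{\mathcal E(t,h)}+4\sqrt mL^5\,\mathbf 1_{\mathcal E(t,\max\mathcal H)}.$$
Either $\max\mathcal H=\lfloor\sqrt m\rfloor$ or $\sqrt m<L^2$. In both cases Proposition 2 gives $\mathrm E\Gamma_t\le CL^7\mu^{-\delta}$.

Run the algorithm for $\mu^3$ generations, and let $I$ be the last index with $t_I+m'\le\mu^3$. Then $I\ge\mu^3/(4mL)$. By (ii) and (10), w.o.p. $s_{\min}(\mu^3)\ge\xi_I-3\sqrt mL^5$. Bounding $\sum_{i<I}\Gamma_{t_i}$ by the sum over all multiples of $m'$ in $[2W,\mu^3]$, we get
$$\mathrm E[s_{\min}(\mu^3)-s_{\min}(0)]\ge\frac{\mu^3}{m}\Big(\frac{g'}{4L}-CL^7\mu^{-\delta}\Big)-C\sqrt mL^5\ge\frac{\mu^3}{mL}.$$
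This holds for every initial population, so (6) completes the proof. □

Since $m\asymp\mu/k$, Theorems 1 and 2 together with (4) give (2) and (3), with $c_1=c_0+2$. The following special case contrasts directly with the criterion for symmetric strategies.

**Corollary 1** *Fix $\tau>0$ and $q\in(0,1)$. If $\mu/\lambda\to q$ as $\mu\to\infty$, then for all large $\mu$ the step-sizes of the $(\mu,\lambda)$-σSA-ES without recombination almost surely grow exponentially on $f_{\rm linear}$, from every initial population.*

## 6 Summary and Conclusions

We analyzed σSA on linear functions without assuming a symmetric offspring distribution. For the $(\mu,\lambda)$-ES without recombination, $\log\sigma$ has a deterministic growth rate, and its sign in large populations is governed by $(\lambda-\mu)^3/\mu$.

- Above the cube-root surplus, the rate is positive and equals $(\lambda-\mu)/\mu$ up to logarithmic factors. The failure at $\mu=\lambda/2$ proved by Hansen (2006) for symmetric strategies does not persist in large populations, and no other fixed ratio takes its place.
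- Below the cube-root surplus, down to a power of $\log\mu$, the rate is negative. Such weak selection is worse for the step-size than no selection, under which $\log\sigma$ is unbiased.

The simulated change of sign for $\lambda=20$ lies between surpluses $2$ and $3$, and $18^{1/3}\approx2.6$. This is compatible with our results but does not follow from them, because the theorems are asymptotic in $\mu$ for fixed $\tau$. They also leave open the sign for surpluses below a power of $\log\mu$ and inside the window $\mu^{1/3+o(1)}$.
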